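# Exact Limits of Bias-Variance Balancing in Stochastic Estimation: General Procedures and Unknown Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite differences and other biased simulation estimators have a tuning parameter that trades bias against variance. Lam, Zhang and Zhang found the smallest worst-case asymptotic ratio between the mean square error of an estimator and that of the sample average, under three restrictions: the estimator is linear, the tuning parameter follows a prescribed schedule, and the orders of the bias and variance are known. We remove all three. We give an exact formula for the minimax ratio over all sequential, randomized and nonlinear procedures, under a general profile of caps on the tuning parameter. Under the caps of the earlier theorem, no procedure can lower the worst-case value, but our estimator has strictly smaller asymptotic error at every model. Against the optimally tuned central difference, it reduces the ratio from $2/3$ to $4/9$. When the squared noise is uniformly integrable, a two-stage procedure attains these values without knowing either order. Under a fixed cap, the same procedure attains any prescribed fraction of the error of the oracle-tuned sample average, for all orders at once. We prove that this fraction cannot be zero and that one stage does not suffice.

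*Key words:* bias-variance tradeoff, minimax risk ratio, finite difference, sequential design, adaptation

## 1. Introduction

We consider the estimation of $\theta\in\mathbb R$ from a simulator with a tuning parameter $\delta>0$. A run returns

$$Y(\delta)=\theta+b(\delta)+\frac{\varepsilon(\delta)}{\delta^{q_2}},\tag{1}$$

where $b(\delta)\sim B\delta^{q_1}$ as $\delta\to0$, and the centered noise $\varepsilon(\delta)$ has variance tending to $\sigma^2$. The main example is a noisy finite difference with perturbation size $\delta$. For smooth functions, the central difference (CFD) typically has $(q_1,q_2)=(2,1)$ and the forward difference (FFD) has $(q_1,q_2)=(1,1)$. The conventional estimator, which we call the baseline, averages $n$ runs at one value of $\delta$. The best value depends on the unknown $B$ and $\sigma$.

Lam, Zhang and Zhang (2023), henceforth LZZ, judge an estimator by its asymptotic mean square error (MSE) relative to the baseline,

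$$R=\limsup_{n\to\infty}\frac{\text{MSE of the estimator}}{\text{MSE of the baseline}}.\tag{2}$$

Their asymptotic minimax risk ratio (AMRR) is the smallest achievable worst case of $R$ over models. Their main theorem treats weighted sums of runs along a power-law schedule whose last value is at most $K$ times the baseline's parameter. In this class the AMRR is

$$\frac{q_1}{q_1+q_2}K^{-2q_2}.\tag{3}$$

The theorem does not cover nonlinear or sequential methods, or other schedules. It also requires both orders, although $q_1$ depends on the smoothness of a black-box function and $q_2$ on the effect of common random numbers. We strengthen it in three ways.

1. **All procedures and general caps.** We find the exact AMRR over all procedures whose parameters obey a given profile of caps (Theorem 2). Formula (3) is one special case. Another is a sharp threshold: for CFD under a uniform cap, the baseline can be beaten in the worst case if and only if perturbations more than twice its own are allowed.

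2. **A strict improvement at every model.** Under the caps and assumptions of LZZ, our estimator has ratio equal to (3) multiplied by the share of variance in the baseline's MSE. For Gaussian noise this is optimal at almost every $\theta$, even among procedures that are told the whole bias function (Proposition 1).

3. **Unknown orders.** Under a uniform integrability condition, one two-stage procedure attains these values without being given $q_1$ or $q_2$ (Theorem 3). If the caps are fixed, or shrink at a slower power than the optimal parameter, its MSE is asymptotically at most any prescribed fraction $\gamma>0$ of the MSE of the oracle-tuned baseline. Neither $\gamma=0$ nor a single stage is possible (Theorem 4).

The analysis rests on a dual problem in one variable. An adversary shifts $\theta$ and masks the shift by changing $B$. Masking makes estimation harder, but it also worsens the baseline. The best compromise for the adversary determines the AMRR, the design and the weights.

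Section 2 reviews related work. Sections 3 and 4 give the setting and the minimax framework. Sections 5 and 6 treat known and unknown orders. Section 7 covers vector outputs, and Section 8 concludes. The proofs are collected in the appendices.

## 2. Related Literature

The optimal order of the tuning parameter is classical (Fox and Glynn 1989), and decreasing schedules appear in Glynn and Whitt (1992). The closest work is LZZ. We take from it the model, the ratio criterion and the form of the weights as a sum of two powers.

Li and Lam (2020) and Li, Lam and Peng (2026) estimate $B$ and $\sigma$ from a small pilot and match the MSE of the oracle-tuned finite difference. Liang, Liu and Zhang (2024) reuse the pilot runs, which reduces the variance and sometimes the bias. These methods use known orders. Theorem 3 replaces the oracle factor $1$ by any $\gamma>0$ and needs neither order. Higher-order differences give faster rates under additional smoothness (Fabian 1967), whereas we assume no rate for the remainder of the bias. Lam, Li and Zhang (2021) bound the absolute minimax risk of nonlinear estimators, up to constants, when bounds on the model are known.

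Several of our tools come from statistics. The dual problem is related to Elfving's (1952) theory of optimal design, to the extrapolation designs of Hoel and Levine (1964), and to the modulus of continuity in Donoho (1994). Almost-everywhere lower bounds derived from Bayes risks go back to Le Cam (1953). In tail-index estimation, Hall and Welsh (1985) adapt to an unknown bias exponent, and Caeiro, Gomes and Pestana (2005) remove the leading bias at no cost in variance by estimating it at a coarser level. Our pilot follows that idea and uses the median-of-means device of Nemirovsky and Yudin (1983). Part 1 of Theorem 4 is a sequential-design counterpart of the limits on superefficiency in Brown and Low (1996) and Brown, Low and Zhao (1997).

## 3. Background and Problem Setting

A model is a family of laws of the form (1), measurable in $\delta$, with $q_1,q_2>0$. We write $\Theta(q_1,q_2)$ for the models that satisfy the following assumption of LZZ.

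**Assumption 1.** As $\delta\to0$, $b(\delta)=B\delta^{q_1}+o(\delta^{q_1})$ with $B\ne0$. Moreover $E\varepsilon(\delta)=0$ and $\operatorname{Var}\varepsilon(\delta)\to\sigma^2\in(0,\infty)$.

The next assumption is used only in Theorem 3, to learn the noise level. A bounded moment of any order above two implies it.

**Assumption 2.** For some $\delta_0>0$, the family $\{\varepsilon(\delta)^2:\delta\le\delta_0\}$ is uniformly integrable.

A model is *Gaussian* if $\varepsilon(\delta)\sim N(0,\sigma^2)$ for all $\delta$. Put

$$\alpha=\frac1{2(q_1+q_2)},\qquad r=\frac{q_1}{q_1+q_2}=2\alpha q_1=1-2\alpha q_2.$$

The baseline averages $n$ runs at $h_n=d(n+n_0)^{-a}$, where $d>0$, $a>0$ and $n_0\ge0$ are fixed. Its MSE satisfies

$$\mathrm{MSE}_0\sim B^2h_n^{2q_1}+V_n,\qquad V_n=\frac{\sigma^2}{nh_n^{2q_2}}.$$

This tends to zero exactly when $a<1/(2q_2)$, and it has the best order $n^{-r}$ when $a=\alpha$. For $a\ge\alpha$,

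$$\mathrm{MSE}_0\sim(1+\beta^2)V_n,\qquad \beta=\begin{cases}Bd^{q_1+q_2}/\sigma,&a=\alpha,\\0,&a>\alpha.\end{cases}\tag{4}$$

The oracle parameter and its first-order MSE are

$$\delta_n^\circ=\Big(\frac{q_2\sigma^2}{q_1B^2n}\Big)^{\alpha},\qquad M_n=\frac{\sigma^2}{r\,n\,(\delta_n^\circ)^{2q_2}}.\tag{5}$$

An optimally tuned baseline has $1+\beta^2=1/r$.

We record the result to be improved. Our proofs do not use it.

**Theorem 1 (LZZ).** *Let $a=\alpha$ and $K>0$. Consider the estimators $\sum_jw_{j,n}Y_j(\delta_j)$ with deterministic weights and $\delta_j=\tilde d(j+n_0)^{-\alpha}$, where $\tilde d\le Kd$. The minimum of $\sup_{\Theta(q_1,q_2)}R$ over this class is $rK^{-2q_2}$.*

The optimal estimator of LZZ scales the baseline's squared bias and variance by the same factor. Its ratio is therefore $rK^{-2q_2}$ at every model.

## 4. A Minimax Framework for General Procedures

For each budget $n$, a *procedure* selects $\delta_j>0$ as a measurable function of a random seed and the earlier outputs. It then observes a fresh run $Y_j$ at $\delta_j$. After $n$ runs it reports a measurable function $T_n$ of the seed and the outputs.

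LZZ observe that some restriction on the parameters is needed, since (3) tends to zero as $K\to\infty$. We call $k:(0,1]\to(0,\infty)$ a *profile* if it is nonincreasing and $k(u)\le Cu^{-a}$ for some $C$. A procedure *respects* $k$ if

$$\delta_j\le k(u_j)h_n,\qquad u_j=\frac{j+n_0}{n+n_0},\qquad j=1,\dots,n.\tag{6}$$

The growth condition on $k$ says only that the largest cap stays bounded as $n$ grows. Three examples are useful.

- The profile $k(u)=Ku^{-a}$ gives the caps $Kd(j+n_0)^{-a}$ of Theorem 1.
- The profile $k(u)=K(u+c)^{-a}$, $c>0$, describes a burn-in proportional to the budget.
- The profile $k\equiv K$ allows no run to exceed $K$ times the baseline's parameter.

We call $k$ *steep* if $\int_0^1k^{1/a}\,du=\infty$, and *mild* otherwise. The first example is steep and the others are mild.

For $a=\alpha$, the AMRR under $k$ is the infimum of $\sup_{\Theta(q_1,q_2)}R$ over all procedures that respect $k$. Its value will not depend on $d$, so the results are unchanged if the adversary also chooses $d$, as in LZZ.

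## 5. Optimal Estimators with Known Orders

### 5.1. The Exact Minimax Ratio

Let $a=\alpha$. For $t\ge0$, define

$$f_t(x)=x^{q_2}(1-tx^{q_1}),\qquad G_t(y)=\max_{0\le x\le y}|f_t(x)|,\qquad F(t)=\Big(\int_0^1G_t(k(u))^2\,du\Big)^{1/2},$$

and

$$R^*(k;q_1,q_2)=\Big(\min_{t\ge0}\{t+F(t)\}\Big)^{-2}.\tag{7}$$

Write $\mu=F(0)^2=\int_0^1k^{2q_2}du$, which is finite. If $k$ is steep, the bound $G_t(y)\ge ty^{q_1+q_2}-y^{q_2}$ gives $F(t)=\infty$ for all $t>0$. In that case $R^*=1/\mu$.

For $t>0$, the function $f_t$ increases to its maximum $rx_t^{q_2}$ at $x_t=((1-r)/t)^{1/q_1}$ and then decreases to $-\infty$. It reaches $-rx_t^{q_2}$ at $\kappa x_t$, where $\kappa>1$ is the unique root of

$$\kappa^{q_2}(q_2\kappa^{q_1}-q_1-q_2)=q_1.\tag{8}$$

To define the optimal estimator, fix integers $m=m_n\to\infty$ with $m=o(n)$ and discard the first $m$ runs. Write $\langle g\rangle=n^{-1}\sum_{j>m}g(u_j)$. Given a function $x(\cdot)\le k(\cdot)$ and a number $t$, run at $\delta_j=x(u_j)h_n$ and report

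$$T_n=\frac{\sum_{j>m}\psi(u_j)Y_j}{\sum_{j>m}\psi(u_j)},\qquad \psi=x^{2q_2}-t\,x^{q_1+2q_2}.\tag{9}$$

We choose $x$ and $t$ as follows. With these choices the denominator is positive for large $n$.

- **Steep profile.** Take $x=k$ and $t=\langle k^{q_1+2q_2}\rangle/\langle k^{2q_1+2q_2}\rangle$.
- **Mild profile.** Take a minimizer $t$ in (7). If $t=0$, take $x=k$. Otherwise take $x=k$ where $k>\kappa x_t$, and $x=\min(k,x_t)$ where $k<\kappa x_t$. On the interval where $k=\kappa x_t$, use the first rule up to a cut point and the second after it, so that $\int_0^1\psi x^{q_1}du=F(t)$. Lemma 1 in Appendix A shows that this is possible.

**Theorem 2.** *Let $a=\alpha$, let $k$ be any profile, and write $R^*=R^*(k;q_1,q_2)$.*

1. *Every procedure that respects $k$ has $\sup R\ge R^*$. This holds already over Gaussian models with $b(\delta)=B\delta^{q_1}$ and known $\sigma$.*
2. *The estimator (9) has $R\le R^*$ at every model in $\Theta(q_1,q_2)$. Hence the AMRR over all procedures equals $R^*$ and is attained.*
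3. *If $k$ is steep, the estimator (9) has $R=R^*/(1+\beta^2)<R^*$ at every model in $\Theta(q_1,q_2)$.*

Part 3 is the best possible in the following sense.

**Proposition 1.** *Let $\alpha\le a<1/(2q_2)$, and fix the bias function and the variance of a Gaussian model in $\Theta(q_1,q_2)$. Every procedure that respects $k$ has*

$$R\ge\frac1{(1+\beta^2)\mu}\quad\text{for Lebesgue-almost every }\theta,\qquad\text{where }\mu=\int_0^1k^{2q_2}du.$$

### 5.2. Interpretation and Explicit Values

To interpret (7), raise $\theta$ by $\sqrt{V_n}$ and lower $\beta$ by $t$. To first order, the mean of a run at $xh_n$ moves by $f_t(x)/\sqrt n$ standard deviations. Thus $F(t)$ is the largest total signal that any design can extract against this change. The additional term $t$ is the adversary's cost for enlarging the baseline's bias.

The information about $\beta$ available at the caps is $n^{-1}\sum_jk(u_j)^{1/\alpha}$. It diverges exactly for steep profiles, and then the leading bias can be cancelled at no first-order cost in variance. The profile $Ku^{-\alpha}$ is steep with $\mu=K^{2q_2}/r$, which gives the following.

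**Corollary 1.** *Under the caps of Theorem 1, the AMRR over all procedures is $rK^{-2q_2}$. The estimator (9) has*

$$R=rK^{-2q_2}\,\frac{\sigma^2}{\sigma^2+B^2d^{2(q_1+q_2)}}$$

*at every model. Against the optimally tuned baseline this equals $r^2K^{-2q_2}$.*

Here the weights in (9) have the same two decay rates as those of LZZ, with coefficients that cancel the leading bias instead of balancing it against the variance. For $K=1$, the ratio against the optimally tuned baseline falls from $2/3$ to $4/9$ for CFD, and from $1/2$ to $1/4$ for FFD. The improvement factor $1+\beta^2$ is unbounded over the model class.

These caps allow early parameters of order $n^\alpha$ times the baseline's. The next result shows what is possible with a bounded multiple.

**Corollary 2.** *For $k\equiv K$, the AMRR over all procedures is*

$$R^*=\begin{cases}K^{-2q_2},&K\le1,\\[2pt]1,&1\le K\le\kappa,\\[2pt]\big[(1-r)(K/\kappa)^{-q_1}+r(K/\kappa)^{q_2}\big]^{-2},&K\ge\kappa.\end{cases}$$

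*It is less than one if and only if $K>\kappa$.*

For CFD, $\kappa=2$ and the last expression is $(3K^2/(K^3+4))^2$. For FFD, $\kappa=1+\sqrt2$. Table 1 lists some values.

**Table 1.** AMRR over all procedures under the uniform cap $\delta_j\le Kh_n$.

| $K$ | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| CFD | 1 | 1 | 0.76 | 0.50 | 0.24 | 0.09 |
| FFD | 1 | 1 | 0.95 | 0.78 | 0.48 | 0.21 |

For CFD with $K=4$, the optimal design puts $65/72$ of the runs at $2h_n$ and $7/72$ at $4h_n$. It combines the two averages with weights $65/51$ and $-14/51$. The squared bias and the variance are both $(12/17)^2$ times those of the baseline.

## 6. Optimal Estimators with Unknown Orders

### 6.1. A Two-Stage Procedure

A user who does not know the orders cannot ensure $a=\alpha$, so we now let $a$ be arbitrary. We also allow $a=0$ in (6), in which case $k\equiv1$ is simply the fixed cap $\delta_j\le d$. The procedure receives only $k,a,d,n_0$ and a target $\gamma>0$.

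**Stage 1.** Let $\ell=\lceil\log^2n\rceil$, $N=\lfloor n/\ell^3\rfloor$, and

$$z_i=2^{-i}\min\{k(1)h_n,\,1/\ell\},\qquad i=0,\dots,\ell.$$

At each $z_i$, simulate $2\ell+1$ batches of $N$ runs. This uses $m=(\ell+1)(2\ell+1)N=o(n)$ runs. Let $\hat y_i$ be the median of the batch means, and $\hat s_i$ the median of the batch sample standard deviations. Set

$$\hat q_2=\frac{\lceil\log_2(\hat s_\ell/\hat s_0)\rceil}{\ell},\qquad \hat\sigma=\hat s_0z_0^{\hat q_2},\qquad D_i=\hat y_i-\hat y_{i+1}.$$

Call an index $i<\ell$ *significant* if $|D_i|>\ell\hat s_i/\sqrt N$.

**Stage 2, when no index is significant.** Apply (9) to the remaining runs, with the orders $1/(2a)-\hat q_2$ and $\hat q_2$ in place of $q_1$ and $q_2$.

**Stage 2, otherwise.** Let $I$ be the largest significant index, and set

$$\hat q_1=\frac1I\log_2\frac{|D_0|}{|D_I|},\qquad \hat B=\frac{D_0\,z_0^{-\hat q_1}}{1-2^{-\hat q_1}}.$$

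Obtain $\hat r$ and $\hat\delta_n^\circ$ by substituting the four estimates into $r$ and (5). Make all remaining runs at

$$\hat\delta=\min\big\{(\hat r/\gamma)^{1/(2\hat q_2)}\hat\delta_n^\circ,\ k(1)h_n\big\},$$

and subtract $\hat B\hat\delta^{\hat q_1}$ from their average.

In both cases, project the result onto $[-n,n]$. Report $0$ if a step is undefined or an order used in Stage 2 is not positive. The procedure always respects $k$.

**Theorem 3.** *For all $q_1,q_2>0$ and every model satisfying Assumptions 1 and 2, this procedure has the following properties.*

1. *If $a=\alpha$, then $R\le R^*(k;q_1,q_2)$. If in addition $k$ is steep, then $R\le R^*(k;q_1,q_2)/(1+\beta^2)$.*
2. *If $\alpha<a<1/(2q_2)$, then $R\le R^*(k;\bar q_1,q_2)$, where $\bar q_1=1/(2a)-q_2$. For steep $k$ this bound is $1/\mu$, which matches Proposition 1.*
3. *If $0\le a<\alpha$, then*
$$\limsup_{n\to\infty}\frac{E(T_n-\theta)^2}{M_n}\le\gamma.$$

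Gaussian models satisfy Assumption 2. Part 1 and Theorem 2 therefore show that ignorance of the orders costs nothing in the AMRR.

With $k(u)=u^{-a}$ and $a>0$, the procedure strictly improves on the baseline for every pair of orders at which the baseline's MSE tends to zero. Indeed, $R\le1-2aq_2$ in parts 1 and 2, and $R=0$ in part 3. With a fixed cap, part 3 applies to all orders simultaneously.

### 6.2. Limits of Adaptation

The next theorem shows that part 3 needs both a positive $\gamma$ and a second stage. It holds even without caps.

**Theorem 4.**

1. *Fix $q_1,q_2$. No procedure satisfies $E(T_n-\theta)^2/M_n\to0$ at every Gaussian model in $\Theta(q_1,q_2)$.*
2. *Suppose a procedure selects $\delta_1,\dots,\delta_n$, possibly at random, before seeing any output. Consider the pairs $(q_1,q_2)$ for which $\limsup_nE(T_n-\theta)^2/M_n<\infty$ at every Gaussian model in $\Theta(q_1,q_2)$. On these pairs, $q_1+q_2$ takes at most countably many values.*

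## 7. Multivariate Generalizations

Theorems 2 and 3 extend to the vector model of LZZ. There $\theta\in\mathbb R^p$, $B$ is a nonzero vector, $\operatorname{Cov}\varepsilon(\delta)\to\Sigma$ with $\operatorname{tr}\Sigma>0$, and the loss is the squared Euclidean norm. Replace $\sigma^2$ by $\operatorname{tr}\Sigma$, $B^2$ by $\|B\|^2$, and $\varepsilon^2$ by $\|\varepsilon\|^2$.

The lower bound follows by taking all coordinates but one to be zero. The bias and variance calculations in Appendix A are unchanged because the weights are scalars.

In the two-stage procedure, use coordinatewise medians and projections, the norms of the $D_i$ in place of their absolute values, and the square root of the trace of each batch covariance. In Appendix B, the first bound in (14) then gains a factor $\sqrt p$ and the failure probability gains at most a factor $p$. The rest of the proof is the same.

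## 8. Conclusion

We have determined the AMRR over all procedures under general caps, strictly improved the weighted estimator of LZZ at every model, and attained the optimal values without knowledge of the orders. As in LZZ, the guarantees are limits at a fixed model, and we make no claim of uniform convergence over the model class. The pilot sizes were chosen to keep the proof short and would need very large budgets in practice. We have not run simulation experiments. Finite-sample calibration, and runs whose cost depends on $\delta$, are natural next questions.

## References

Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24(6):2524–2535.

Brown LD, Low MG, Zhao LH (1997) Superefficiency in nonparametric function estimation. *Ann. Statist.* 25(6):2607–2625.

Caeiro F, Gomes MI, Pestana D (2005) Direct reduction of bias of the classical Hill estimator. *REVSTAT* 3(2):113–136.

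Donoho DL (1994) Statistical estimation and optimal recovery. *Ann. Statist.* 22(1):238–270.

Elfving G (1952) Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23(2):255–262.

Fabian V (1967) Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38(1):191–200.

Fox BL, Glynn PW (1989) Replication schemes for limiting expectations. *Probab. Engrg. Inform. Sci.* 3(3):299–318.

Glynn PW, Whitt W (1992) The asymptotic efficiency of simulation estimators. *Oper. Res.* 40(3):505–520.

Hall P, Welsh AH (1985) Adaptive estimates of parameters of regular variation. *Ann. Statist.* 13(1):331–341.

Hoel PG, Levine A (1964) Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35(4):1553–1560.

Lam H, Li H, Zhang X (2021) Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. *Oper. Res. Lett.* 49(1):40–47.

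Lam H, Zhang X, Zhang X (2023) Enhanced balancing of bias-variance tradeoff in stochastic estimation: A minimax perspective. *Oper. Res.* 71(6):2352–2373. arXiv:1902.04673.

Le Cam L (1953) On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1:277–330.

Li H, Lam H (2020) Optimally tuning finite-difference estimators. *Proc. Winter Simulation Conference*.

Li H, Lam H, Peng Y (2026) Near-oracle robustification of finite-difference stochastic gradient estimators via cheap pilot calibration. arXiv:2607.23725.

Liang G, Liu G, Zhang K (2024) A correlation-induced finite difference estimator. arXiv:2405.05638.

Nemirovsky AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

## Appendix A. Proofs for Section 5

Integrals of functions of $u$ are over $(0,1]$ unless indicated.

### A.1. The Upper Bound

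**Lemma 1.** *Let $k$ be mild and $q_1+q_2=1/(2a)$. The minimum in (7) is attained. For any minimizer $t$, the function $x$ of Section 5.1 exists and is nonincreasing. With $F=F(t)$,*

$$\int\psi^2x^{-2q_2}=F^2,\qquad \int\psi=F(F+t),\qquad 0\le\int\psi x^{q_1}\le F.\tag{10}$$

*As $q_2$ ranges over a compact subset of $(0,1/(2a))$, with $q_1=1/(2a)-q_2$, the value $R^*$ is continuous, $t$ is bounded, and $F$ and $x$ are bounded away from zero.*

*Proof.* Put $\bar k=\max(1,k)^{1/(2a)}$, which is square integrable. We have

$$0<G_t(k)\le(1+t)\bar k,\qquad |G_t(k)-G_s(k)|\le|t-s|\,\bar k.$$

By dominated convergence, $F$ is positive and jointly continuous in $(t,q_2)$. The minimization in (7) can be restricted to $t\le F(0)$. This gives attainment, the continuity of $R^*$, and the bounds on $t$ and $F$. The bound on $x$ follows from $x\ge\min\{k(1),x_t\}$, with $x_0=\infty$.

Suppose $t>0$. The shape of $f_t$ gives

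$$G_t(y)=\max\{f_t(y\wedge x_t),\,-f_t(y)\}.$$

The first term is the larger for $y<\kappa x_t$, and the second for $y>\kappa x_t$. Both are differentiable in $t$. Since $f_t'(x_t)=0$, their derivatives are $-(y\wedge x_t)^{q_1+q_2}$ and $y^{q_1+q_2}$.

Let $x_+$ equal $k$ where $k\ge\kappa x_t$, and $k\wedge x_t$ elsewhere. Define $x_-$ in the same way with a strict inequality. Both functions are nonincreasing, $x_+\ge x_-$, and $|f_t(x_\pm)|=G_t(k)$. Put

$$J(x)=\int f_t(x)x^{q_1+q_2}=\int\psi x^{q_1}.$$

The right and left $t$-derivatives of $G_t(k)^2/2$ are $-f_t(x_\pm)x_\pm^{q_1+q_2}$. The difference quotients are dominated by a multiple of $\bar k^2$, so $FF'_\pm=-J(x_\pm)$. Optimality of $t$ gives $F'_-\le-1\le F'_+$, that is,

$$J(x_+)\le F\le J(x_-).$$

Let $x=x_+$ on $(0,c]$ and $x=x_-$ on $(c,1]$. This function is nonincreasing, and $J(x)$ is continuous in $c\in[0,1]$. Hence some $c$ gives $J(x)=F$.

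Now suppose $t=0$. For each $y$ we have $G_s(y)=f_s(y)$ for all small $s$. The same differentiation gives $FF'_+=-J(k)$, and optimality gives $0\le J(k)\le F$.

In both cases $tJ(x)=tF$ and $\psi^2x^{-2q_2}=f_t(x)^2=G_t(k)^2$. This proves the first and third relations in (10). The second follows from $F^2=\int\psi(1-tx^{q_1})=\int\psi-tF$. ∎

The next lemma allows slightly incorrect orders, as Theorem 3 will require.

**Lemma 2.** *Let Assumption 1 hold with $\alpha\le a<1/(2q_2)$. Put $\bar q_1=1/(2a)-q_2$ and $\bar R=R^*(k;\bar q_1,q_2)$. Construct (9) from deterministic orders $p_2=q_2+o(1/\log n)$ and $p_1=1/(2a)-p_2$. Then*

$$\frac{\operatorname{Var}T_n}{V_n}\to\bar R,\qquad \limsup_n\frac{(ET_n-\theta)^2}{V_n}\le\beta^2\bar R.$$

*If $k$ is steep, the second limit is zero.*

*Proof.* For any nonincreasing $g\ge0$,

$$\int_{u_{m+1}}^1g\le\langle g\rangle\le(1+n_0/n)\int g.\tag{11}$$

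Since $u_{m+1}\to0$, we have $\langle g\rangle=\int g+o(1)$ uniformly over such $g$ with a common integrable majorant. Define

$$A_n=\langle\psi\rangle,\quad J_n=\langle\psi x^{p_1}\rangle,\quad S_n=\langle\psi^2x^{-2p_2}\rangle,\quad U_n=\langle|\psi|x^{p_1}\rangle.$$

We claim that

$$\liminf A_n>0,\qquad U_n=O(1),\qquad \frac{S_n}{A_n^2}\to\bar R,\qquad \limsup\frac{J_n^2}{A_n^2}\le\bar R.\tag{12}$$

Suppose $k$ is mild. Then $A_n,J_n,S_n$ are linear combinations, with bounded coefficients, of terms $\langle x^p\rangle$ with $0\le p\le1/a$. Also $U_n$ is bounded by such a combination. Each $x^p$ is nonincreasing and at most $\bar k^2$. By (10) and (11), with $F$ and $t$ computed at $(p_1,p_2)$,

$$A_n=F(F+t)+o(1),\qquad S_n=F^2+o(1),\qquad |J_n|\le F+o(1).$$

Since $(F+t)^{-2}=R^*(k;p_1,p_2)$, the last assertion of Lemma 1 gives (12).

Suppose $k$ is steep. The exponents $2p_2$ and $p_1+2p_2$ eventually stay below a fixed $p<1/a$, and $\int k^p<\infty$. By (11) and dominated convergence,

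$$\langle k^{2p_2}\rangle\to\mu,\qquad \langle k^{p_1+2p_2}\rangle=O(1),\qquad \langle k^{1/a}\rangle\to\infty.$$

Thus $t\to0$ and $A_n\to\mu=1/\bar R$. The choice of $t$ gives $J_n=0$, $S_n=A_n-tJ_n=A_n$, and $U_n\le2\langle k^{p_1+2p_2}\rangle$. Again (12) holds.

Write $x_j=x(u_j)$. These numbers lie between a positive constant and $Cn^a$. Hence $x_j^{p_2}\sim x_j^{q_2}$ and $x_j^{p_1}\sim x_j^{\bar q_1}$ uniformly in $j$. We also have

$$\max_{j>m}\delta_j\le Cdm^{-a}\to0,\qquad b(\delta)=(B\mathbf 1_{\{a=\alpha\}}+o(1))\delta^{\bar q_1},\qquad \frac{h_n^{\bar q_1}}{\sqrt{V_n}}\to\frac{d^{1/(2a)}}{\sigma}.$$

Therefore, uniformly in $j>m$,

$$\operatorname{Var}Y_j=(1+o(1))\,nV_nx_j^{-2p_2},\qquad b(\delta_j)=(\beta+o(1))\sqrt{V_n}\,x_j^{p_1}.$$

The weights $\psi(u_j)/(nA_n)$ sum to one, so

$$\frac{\operatorname{Var}T_n}{V_n}=(1+o(1))\frac{S_n}{A_n^2},\qquad \frac{ET_n-\theta}{\sqrt{V_n}}=\frac{\beta J_n+o(1)U_n}{A_n}.$$

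The lemma follows from (12), together with $J_n=0$ in the steep case. ∎

### A.2. The Lower Bound

Criterion (2) takes a limit at each fixed model. We truncate the loss in order to exchange this limit with a prior average. For $L>0$, let

$$g_L=\limsup_{n\to\infty}E\min\{(T_n-\theta)^2/V_n,\ L\},$$

viewed as a function of the model. Let $Z$ be standard normal.

**Lemma 3.** *Let $\pi$ be a prior that does not depend on $n$. Suppose that, given the seed and the outputs, $\theta$ is normal with variance at least $v_nV_n$, where $v_n\to v$ is deterministic. Then $\int g_L\,d\pi\ge E\min\{vZ^2,L\}$.*

*Proof.* Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Hence, given the data, $(T_n-\theta)^2/V_n$ is stochastically at least $v_nZ^2$. The prior average of the truncated risk is thus at least $E\min\{v_nZ^2,L\}$. The reverse Fatou lemma applies because the truncated risk is at most $L$. ∎

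**Proof of Theorem 2.** Parts 2 and 3 follow from (4) and Lemma 2 with $p_i=q_i$.

For part 1, fix $\sigma$ and consider Gaussian models with $b(\delta)=B\delta^{q_1}$. Give $\theta$ and $\beta$ independent priors $N(0,1)$ and $N(0,\tau^2)$. Then $B\neq0$ almost surely. Put

$$\xi=\theta/\sqrt{V_n},\qquad \beta_n=\beta\sqrt{n/(n+n_0)},\qquad x_j=\delta_j/h_n.$$

The observations are

$$Y_j/\sqrt{V_n}=\xi+\beta_nx_j^{q_1}+\sqrt n\,x_j^{-q_2}Z_j,$$

where $Z_j$ is standard normal and independent of the past. Each $x_j$ is a function of the seed and the earlier outputs, so the likelihood is the product of the corresponding normal densities. The posterior of $(\xi,\beta_n)$ is therefore normal, with precision matrix

$$P=\begin{pmatrix}V_n&0\\0&\tau_n^{-2}\end{pmatrix}+\frac1n\sum_{j=1}^nx_j^{2q_2}\begin{pmatrix}1\\x_j^{q_1}\end{pmatrix}\begin{pmatrix}1&x_j^{q_1}\end{pmatrix},\qquad \tau_n^2=\frac{n\tau^2}{n+n_0}.$$

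Let $t$ be a minimizer in (7) and put $e=(1,-t)'$. The Cauchy–Schwarz inequality gives $(P^{-1})_{11}\ge1/(e'Pe)$. We have $x_j\le k(u_j)\le k(j/n)$, and $G_t(k(\cdot))$ is nonincreasing. On every sample path, therefore,

$$e'Pe=V_n+\frac{t^2}{\tau_n^2}+\frac1n\sum_jf_t(x_j)^2\le V_n+\frac{t^2}{\tau_n^2}+F(t)^2.$$

Since $V_n\to0$, Lemma 3 applies with $v=(t^2/\tau^2+F(t)^2)^{-1}$.

Let $S$ be the supremum of $R$ over these models. By (4), $g_L\le S(1+\beta^2)$ almost surely under the prior. Integrating and letting $L\to\infty$ gives

$$S\ge\frac1{(1+\tau^2)\,(t^2/\tau^2+F(t)^2)}.\tag{13}$$

If $t>0$, the choice $\tau^2=t/F(t)$ makes the denominator $(t+F(t))^2$. If $t=0$, let $\tau\to0$. In both cases $S\ge R^*$. ∎

**Proof of Proposition 1.** Keep $b$ and $\sigma$ fixed, and give $\theta$ the prior $N(\theta_0,s^2)$. The posterior of $\theta/\sqrt{V_n}$ is normal with precision

$$V_n/s^2+n^{-1}\sum_jx_j^{2q_2}\le V_n/s^2+\mu.$$

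By Lemma 3, every Gaussian average of the bounded measurable function $g_L(\theta)$ is at least $E\min\{Z^2/\mu,L\}$. Letting $s\to0$ gives the same bound for $g_L(\theta_0)$ at every Lebesgue point $\theta_0$. Now let $L\to\infty$ through the integers. We obtain $\limsup_nE(T_n-\theta)^2/V_n\ge1/\mu$ for almost every $\theta$, and (4) completes the proof. ∎

**Proof of Corollary 2.** We minimize the convex function $\Phi(t)=t+G_t(K)$. Write $z=x_t$, so that $t=(1-r)z^{-q_1}$.

For $z\ge K$, $\Phi$ is affine in $t$ with slope $1-K^{q_1+q_2}$. For $z\le K/\kappa$, it is affine with positive slope. In between,

$$\Phi=(1-r)z^{-q_1}+rz^{q_2}.$$

If $K\le1$, convexity puts the minimum at $t=0$, where $\Phi=K^{q_2}$. If $K>1$, the minimum lies in the middle range. Because $(1-r)q_1=rq_2$, the displayed expression strictly decreases for $z<1$, equals $1$ at $z=1$, and strictly increases afterwards. The minimizer is thus $z=\max\{1,K/\kappa\}$. ∎

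## Appendix B. Proofs for Section 6.1

**Proof of Theorem 3.** Fix a model. Constants below may depend on it.

*Step 1: the pilot is accurate with high probability.* Let $s_i=\sigma z_i^{-q_2}$. Since $z_0\to0$, we have $\operatorname{Var}Y(z_i)\sim s_i^2$ uniformly in $i$. For large $n$, Chebyshev's inequality shows that a batch mean is within $3s_i/\sqrt N$ of its expectation with probability at least $3/4$.

For independent copies $X_1,\dots,X_N$ of $X=\varepsilon(z_i)^2$, truncation at $L$ gives

$$E\Big|\frac1N\sum_{l=1}^NX_l-EX\Big|\le\frac L{\sqrt N}+2E[X;X>L].$$

The squared batch mean of $\varepsilon(z_i)$ has expectation $O(1/N)$. By Assumption 2, the batch standard deviation divided by $s_i$ therefore tends to $1$ in probability, uniformly in $i$. So there is a deterministic $\eta_n\to0$ such that this quotient is within $\eta_n$ of $1$ with probability at least $3/4$.

Let $\mathcal G_n$ be the event that, for all $i$,

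$$|\hat y_i-\theta-b(z_i)|\le\frac{3s_i}{\sqrt N},\qquad \Big|\frac{\hat s_i}{s_i}-1\Big|\le\eta_n.\tag{14}$$

A median violates its bound only if more than half of the batches do. Hoeffding's inequality gives $P(\mathcal G_n^c)\le2(\ell+1)e^{-\ell/4}$, which decays faster than every power of $n$. The reported value has error at most $n+|\theta|$. Hence $\mathcal G_n^c$ contributes $o(1/n)$ to the MSE, which is negligible against both $V_n$ and $M_n$.

Once $n\ge|\theta|$, the projection can only reduce the error. It thus suffices to bound the conditional MSE before projection, uniformly over pilot outcomes in $\mathcal G_n$. By choosing near-worst outcomes, it is enough to treat an arbitrary deterministic sequence of outcomes in $\mathcal G_n$. Fix such a sequence. The rounding makes $\hat q_2$ countably valued, so the choice of the design in (9) raises no measurability issue.

*Step 2: noise parameters and significant indices.* From (14) and $|\log z_0|=O(\log n)$,

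$$\hat q_2=q_2+O(1/\ell)=q_2+o(1/\log n),\qquad \hat\sigma\to\sigma.\tag{15}$$

Put $c=B(1-2^{-q_1})\ne0$ and $\lambda_i=\sqrt Nz_i^{q_1+q_2}/\sigma$. Assumption 1 and (14) give, uniformly in $i<\ell$,

$$D_i=z_i^{q_1}\big(c+o(1)+O(1/\lambda_i)\big).\tag{16}$$

Consequently $|D_i|\sqrt N/\hat s_i=(|c|+o(1))\lambda_i+O(1)$. For large $n$ it follows that

$$\lambda_i\ge\frac{2\ell}{|c|}\ \Longrightarrow\ i\text{ is significant}\ \Longrightarrow\ \lambda_i\ge\frac{\ell}{2|c|}.\tag{17}$$

*Step 3: the case $\alpha\le a<1/(2q_2)$.* Here $\lambda_i\le\lambda_0=O(\sqrt{N/n})\to0$. By (17), no index is significant for large $n$. By (15), Lemma 2 applies to Stage 2 with $p_2=\hat q_2$. Together with (4), this proves parts 1 and 2.

*Step 4: the case $a<\alpha$.* Now $z_0=n^{-a+o(1)}$, so

$$\lambda_i=2^{-i(q_1+q_2)}\lambda_0,\qquad \lambda_0=n^{(1-a/\alpha)/2+o(1)}.$$

By (17), there is $c'>0$ such that all indices $i\le\lceil c'\log n\rceil$ are significant for large $n$. These indices lie in the grid because $\ell/\log n\to\infty$. Thus $I\ge c'\log n$.

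By (16) and (17), $D_i=(c+o(1))z_i^{q_1}$ for $i=0$ and for $i=I$. Therefore

$$\hat q_1=q_1+o(1/I)=q_1+o(1/\log n),\qquad \hat B\to B.$$

An error of $o(1/\log n)$ in an exponent changes a power of $n$ by a factor $1+o(1)$. With (15), this gives $\hat\delta_n^\circ\sim\delta_n^\circ$. Since $\delta_n^\circ=o(h_n)$, the cap is eventually inactive, and

$$\hat\delta\sim(r/\gamma)^{1/(2q_2)}\delta_n^\circ.$$

By (5), the conditional variance is

$$(1+o(1))\frac{\sigma^2}{(n-m)\hat\delta^{2q_2}}=(\gamma+o(1))M_n.$$

The conditional bias is $b(\hat\delta)-\hat B\hat\delta^{\hat q_1}=o(\hat\delta^{q_1})=o(\sqrt{M_n})$. This proves part 3. ∎

## Appendix C. Proofs for Section 6.2

**Proof of Theorem 4.** Fix $q_1,q_2$ and take $\sigma=1$. Consider the Gaussian models with mean $\theta+\delta^{q_1}g(\delta)$, where $g$ is bounded and continuous on $[0,\infty)$ and $g(0)\ne0$. These belong to $\Theta(q_1,q_2)$. The pairs $\zeta=(\theta,g)$ form an open subset $\mathcal U$ of a Banach space with norm $|\theta|+\|g\|_\infty$.

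Let $\rho_n(\zeta)=n^rE_\zeta(T_n-\theta)^2$. At each model, $M_n$ is a positive constant times $n^{-r}$. Given the seed, the joint density of the outputs is pointwise continuous in $\zeta$. Hence $\rho_n$ is lower semicontinuous, by Fatou's lemma.

Suppose that $\limsup_n\rho_n<\infty$ throughout $\mathcal U$. The relatively closed sets $\{\rho_n\le L\text{ for all }n\ge L\}$, for $L=1,2,\dots$, then cover $\mathcal U$. By Baire's theorem, one of them contains a ball. Denote its center by $\zeta_0=(\theta,g)$ and its radius by $3\eta$.

Choose $\Lambda>0$ with $\eta^2\Lambda^{2q_1}=16L$, put $H=\Lambda n^{-\alpha}$, and define

$$\zeta_n=\big(\theta+\eta H^{q_1},\ g(\delta)-\eta\min\{1,(H/\delta)^{q_1}\}\big).$$

For large $n$, $\zeta_n$ lies in the ball. Its mean function exceeds that of $\zeta_0$ by $\eta(H^{q_1}-\delta^{q_1})_+$.

Let $Q_0$ and $Q_1$ be the laws of the seed and the $n$ outputs under $\zeta_0$ and $\zeta_n$. Let $\mathcal E=\{T_n>\theta+\eta H^{q_1}/2\}$. For large $n$, Markov's inequality gives

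$$Q_0(\mathcal E)\le\frac{\rho_n(\zeta_0)}{4L}\le\frac14,\qquad Q_1(\mathcal E)\ge\frac34.\tag{18}$$

Put $\phi_n(\delta)=(\delta/H)^{2q_2}\mathbf 1_{\{\delta\le H\}}\le1$. The chain rule for Kullback–Leibler divergence, together with $nH^{2(q_1+q_2)}=\Lambda^{1/\alpha}$, gives

$$\mathrm{KL}(Q_1\|Q_0)=\frac{\eta^2}2E_{Q_1}\sum_j\delta_j^{2q_2}(H^{q_1}-\delta_j^{q_1})_+^2\le\frac{\eta^2\Lambda^{1/\alpha}}2\,E_{Q_1}\Big[\frac1n\sum_j\phi_n(\delta_j)\Big].\tag{19}$$

*Part 1.* Suppose $\rho_n\to0$ throughout $\mathcal U$. The construction above applies, and (18) gives $Q_0(\mathcal E)\to0$. By the data-processing inequality,

$$\mathrm{KL}(Q_1\|Q_0)\ge\tfrac34\log\frac1{Q_0(\mathcal E)}-\log2\to\infty.$$

This contradicts (19), whose right side is bounded.

*Part 2.* The construction applies to every pair $(q_1,q_2)$ in the statement. Pinsker's inequality and (18) give $\mathrm{KL}(Q_1\|Q_0)\ge1/2$. By (19), there is a constant $c(q_1,q_2)>0$ such that

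$$E\Big[\frac1n\sum_j\phi_n(\delta_j)\Big]\ge c(q_1,q_2)\qquad\text{for all large }n.\tag{20}$$

The law of the design is now the same under all models.

Take finitely many such pairs with distinct values of $\alpha$. The ratio of any two of their thresholds $H$ tends to $0$ or $\infty$. At a given $\delta$, the functions $\phi_n$ with $H<\delta$ vanish. Among the others, the one with the smallest threshold is at most $1$, and the rest are $o(1)$ uniformly in $\delta$. Summing (20) therefore gives $\sum c(q_1,q_2)\le1$.

A family of positive numbers whose finite sums are all at most $1$ is countable. Hence only countably many values of $\alpha$, and so of $q_1+q_2$, can occur. ∎
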